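# Dale's Law Without Cell Types in the Reconstruction of Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples determine a linear-threshold network that obeys Dale's law when it is not known which nodes are excitatory. For noise-free Gaussian data, knowing the cell types reduces this number by a factor of up to two. We show that a linear network loses this saving when the types are unknown, and that thresholds restore it. If the nodes are saturated often enough, then with high probability the data determine the network at exactly the same sample whether or not the types are known. The reason is that the types are determined before the weights. We find the order of their lead, which is $n^{2/3}$ samples in a dense homogeneous network of $n$ nodes. Although fitting with unknown types is NP-complete, an algorithm that solves $O(n\log\log n)$ linear programs attains these bounds.

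**Index Terms.** Dale's law; linear-threshold networks; data informativity; system identification.

## I. Introduction

Dale's law states that the outgoing connections of a neuron are either all excitatory or all inhibitory. It is one of the few structural facts available before a network is reconstructed, but imposing it requires the type of each node. Wang and Cortés [1], who reconstruct linear-threshold networks from firing rates, take the types from a separate classification of spike waveforms. They note that the alternative is an exponential search. We ask how many samples of the firing rates this classification is worth. The answer depends on the nonlinearity. Without thresholds, it can be worth half of the data. With enough saturation, it is worth no samples at all.

### Literature review

The guarantees in [1] rest on a rank condition. It requires at least as many unsaturated samples per node as that node has parameters, so it draws no benefit from Dale's law. We ask instead when only one admissible network fits the data, which is the viewpoint of data informativity [2].

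For a vector with known signs, Donoho and Tanner [3] computed the exact probability of uniqueness from Wendel's theorem [4]. A related factor of two appears in the capacity of sign-constrained perceptrons [5], and known signs help to identify neural circuits in practice [6]. Unknown types have been inferred jointly with the weights in [7], [8], where the methods are validated numerically. The cooperative lasso [9] promotes shared signs in regression through a penalty. We know of no earlier result that locates the sample threshold for unknown types.

Saturated measurements are used as inequality constraints in [10], and [11] studies when they make a ReLU layer injective. Our main tool is Gordon's comparison theorem [12] in the form of [13]. We bound Gaussian widths by the subgradient method of [14]. Alternating between a linear program and a discrete estimate is reminiscent of iterative support detection [15].

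### Statement of contributions

We first establish two obstructions for unknown types. With any output nonlinearity, no node's type is determined until the number of samples nearly equals the number of parameters per node. Moreover, deciding whether some Dale network fits given data is NP-complete.

Our main result, Theorem V.1, shows that thresholds overcome both obstructions on random data. If the nodes saturate with probability bounded away from zero, the true types are isolated before the weights are determined. Under an additional saturation condition they are unique and efficiently computable, and not knowing them costs no extra sample. Theorem V.3 shows that our bound on the lead of the types has the right order for homogeneous networks. The weights are deterministic throughout.

### Notation

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The map $[\cdot]_0^s$ clips each entry to $[0,s]$. The Euclidean norm is $\|\cdot\|$, the $j$th basis vector is $\iota_j$, and $\phi$ is the standard normal density. The constants $c,C>0$ may change from line to line, while numbered constants are fixed. They depend only on the constant $M$ below, and in Theorem V.3 also on $M'$. In probabilistic statements, $n$ is sufficiently large in terms of these constants.

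## II. Problem Formulation

Consider the model of [1], with one constant input written separately:
$$x^+=\alpha x+[Wx+Bu+b]_0^s. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $0\le m\le n$ and $s\in(0,\infty]$. A *network* is a triple $(W,B,b)$ with $W_{ii}=0$ for all $i$. A vector $\sigma\in\{\pm1\}^n$ is a *type vector* of the network if $\sigma_jW_{ij}\ge0$ for all $i,j$. A *Dale network* is one that has a type vector. The true network has type vector $\sigma^\star$, no zero column in $W$, and no zero row in $[W\ B]$.

We treat $\alpha$ and $s$ as known (see Remark V.2) and set $y(k)=x^+(k)-\alpha x(k)$. A network *fits* the data if it reproduces $y(k)$ for $k=1,\dots,T$.

**Assumption 1.** The vectors $(x(k),u(k))$ are i.i.d. Gaussian with arbitrary mean and covariance $\eta^2I$, where $\eta>0$.

If the mean rates exceed $2\eta\sqrt{\ln(nT)}$, all sampled rates are positive with high probability.

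**Problem 1.** Compare the following random numbers of samples:

- $T_{\rm kn}$, the least $T$ at which only one fitting network has type vector $\sigma^\star$;
- $T_{\rm ty}$, the least $T$ at which $\sigma^\star$ is the only type vector of any fitting network;
- $T_{\rm un}$, the least $T$ at which only one Dale network fits.

These definitions use no prior information about sparsity or weight sizes. Since $W$ has no zero column,
$$T_{\rm un}=\max\{T_{\rm kn},T_{\rm ty}\}. \tag{2}$$

Let $N=n+m-1$, and let $X_i(k)\in\mathbb R^N$ be $(x(k),u(k))$ with $x_i(k)$ removed. Let $h_i\in\mathbb R^N$ be the corresponding part of row $i$ of $[W\ B]$, scaled to unit norm. Coordinates keep their original indices, and we set $h_{ii}=0$.

The drive of node $i$ has the form $\mu_i+\nu_i\xi$, with $\nu_i>0$ and $\xi$ standard normal. A sample is *active* for node $i$ if $0<y_i(k)<s$. Equivalently, $l_i<\xi<r_i$, where $l_i=-\mu_i/\nu_i$ and $r_i=(s-\mu_i)/\nu_i$. Define
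$$p_i=\Pr(l_i<\xi<r_i),\qquad \phi_i=\max\{\phi(l_i),\phi(r_i)\}.$$
Let $Z_i=\{j\le n:j\ne i,\ W_{ij}=0\}$ be the set of absent connections, and put
$$q_i=|Z_i|,\qquad D_i=N-\frac{q_i}{2},\qquad \theta_i=\frac{D_i}{p_i},\qquad \theta^*=\max_i\theta_i .$$

**Assumption 2.** For some $M\ge2$, we have $p_i\le1-1/M$ for all $i$, and $\sum_ih_{ij}^2\ge1/M$ for all $j\le n$.

Thus every node is sometimes saturated, and no node has negligible total influence. Under Assumption 2, the quantity
$$\beta=\min_{j\le n}\max_i|h_{ij}|$$
lies in $[(Mn)^{-1/2},1]$.

## III. Baselines for Identification under Dale's Law

This section does not use Assumption 2, and its constants are absolute.

### A. Known cell types

The following result adapts [3] to model (1). It also holds with the thresholds removed, in which case $p_i=1$.

**Proposition III.1** *(Known types).* Under Assumption 1, for $\delta\in(0,1)$,
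$$\Pr\big(|T_{\rm kn}-\theta^*|>\delta\theta^*\big)\le Cn\exp(-c\delta^2n).$$

*Proof.* Almost surely no drive equals a threshold. Hence row $i$ can be changed, keeping the fit and the types, exactly when some nonzero $(z,a)$ satisfies $z^\top X_i(k)+a=0$ on the active samples and $\sigma_j^\star z_j\ge0$ on $Z_i$.

Center the regressors and condition on the coordinates outside $Z_i$. These determine the active set $A$. The $N-q_i+1$ unconstrained columns of the system almost surely have full rank. If $q_i=0$, uniqueness is therefore equivalent to $|A|\ge N+1$.

If $q_i\ge1$, uniqueness requires $d:=|A|-(N-q_i+1)\ge1$. Projecting out the unconstrained columns leaves $q_i$ independent centered isotropic Gaussian vectors in $\mathbb R^d$. Uniqueness holds exactly when their convex hull misses the origin. By [4], this has probability $\Pr({\rm Bin}(q_i-1,\frac12)\le d-1)$. Row $i$ is thus determined with probability
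$$\Pr\big({\rm Bin}(T,p_i)\ge N-q_i+2+{\rm Bin}(q_i-1,\tfrac12)\big),$$
where the two binomials are independent. The right side of this inequality has mean $D_i+3/2$. Chernoff bounds at $T=(1\pm\delta)\theta_i$, suitably rounded, and a union bound over $i$ give the claim. ∎

Without sign information, the same argument shows that each node needs $N+1$ active samples. This takes about $N/\min_ip_i$ samples in total, and the rank condition of [1] cannot hold earlier.

### B. Obstructions for unknown cell types

**Proposition III.2** *(Barrier at $N$ samples).* Under Assumption 1, let $T\le N-14(n\ln n)^{2/3}$. With probability at least $1-C/n$, there is a $\sigma$ such that both $\sigma$ and $-\sigma$ are type vectors of networks that have the true drives at all samples.

*Proof.* Let $d=\lceil14(n\ln n)^{2/3}\rceil$. By monotonicity we may take $T=n+m+1-d$. The subspace
$$\mathcal K=\{z\in\mathbb R^n:\ z^\top x(k)+v^\top u(k)+a=0\text{ for some }(v,a)\text{ and all }k\}$$
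has dimension $d$ and a rotation-invariant law. We may therefore represent it as the range of a standard Gaussian matrix with rows $(a_j,g_j)\in\mathbb R\times\mathbb R^{d-1}$. The idea is to move every row of $W$ far along $\mathcal K$, within one orthant, while preserving the zero diagonal.

Set $\sigma_j={\rm sign}\,a_j$ and $J=\{j:|a_j|\le d/(4n)\}$. Let $v_i$ be the projection of $g_i$ onto the orthogonal complement of $\{g_j:j\in J\setminus\{i\}\}$. With probability at least $1-Cn\exp(-cd)$, we have $|J|\le d/2$ and $\|v_i\|^2\ge d/4$ for all $i$. Define
$$U_{ij}=a_j-a_i\,g_j^\top v_i/\|v_i\|^2 .$$
Every row of $U$ lies in $\mathcal K$. Also $U_{ii}=0$, and $U_{ij}=a_j$ for $j\in J\setminus\{i\}$.

For $j\notin J\cup\{i\}$, the variable $g_j^\top v_i/\|v_i\|$ is conditionally standard normal. With probability at least $1-C/n$, all these variables and all $a_i$ are at most $\sqrt{6\ln n}$ in magnitude. Then
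$$|U_{ij}-a_j|\le12\ln n/\sqrt d<d/(4n)<|a_j|.$$
Thus $\sigma_jU_{ij}>0$ for all $i\ne j$. For large $t$, the matrices $W\pm tU$ have type vectors $\pm\sigma$. Adjusting $B$ and $b$ preserves all drives. ∎

In a linear network $N+1$ samples always suffice, so Dale's law with unknown types saves only $o(n)$ samples. The next obstruction is computational.

**Proposition III.3** *(Worst-case complexity).* Deciding whether some Dale network fits given rational data is NP-complete.

*Proof.* Given $\sigma$, fitting is a linear feasibility problem, so the problem is in NP. We reduce from 3-SAT. Create one node for each variable and each clause, and take $m=n$ and $s=3$. The samples $(x,u,y)=(\mathbf1,0,\mathbf1)$ and $(\mathbf1,\iota_j,\mathbf1+\iota_j)$, $j\le n$, force $B=I$ and $W\mathbf1+b=\mathbf1$.

For each clause node $i$, let $a_i\in\{0,\pm1\}^n$ record the signs of its literals. With input $u=-2(\mathbf1-\iota_i)$, add the sample $x=\mathbf1+a_i$, $y=2\iota_i$. With the same input, add $x=\mathbf1+\iota_j$, $y=\iota_i$ for every $j$ with $a_{ij}=0$.

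Any fit has $\sum_jW_{ij}a_{ij}=1$. Hence its type vector agrees with a literal of every clause. Conversely, let $\sigma$ be a satisfying assignment. Give each clause node the row $\sigma_j\iota_j^\top$ for one of its satisfied literals, and give each variable node the zero row. This network fits, because in the samples for clause $i$ every other drive is at most $1+1-2=0$. ∎

## IV. Geometry of the Fitting Rows

From now on Assumptions 1 and 2 hold. Let $\mathcal C_i$ be the cone of all $w\in\mathbb R^N$ for which there are $\rho\ge0$ and $a\in\mathbb R$ such that, for every $k\le T$,
$$w^\top X_i(k)+a\ \begin{cases}=\rho\,y_i(k),&0<y_i(k)<s,\\ \le0,&y_i(k)=0,\\ \ge\rho s,&y_i(k)=s.\end{cases}$$
This cone contains $h_i$ and every fitting row, and it shrinks as $T$ grows.

Fix a node and drop its index, except in $\phi_i$. Let $g_k$ be the standardized regressors and $\xi_k=h^\top g_k$. After reparametrizing $(\rho,a)$, the constraints read
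$$w^\top g_k+a\ \begin{cases}=\rho\xi_k,&l<\xi_k<r,\\ \le\rho l,&\xi_k\le l,\\ \ge\rho r,&\xi_k\ge r.\end{cases}\tag{3}$$
Replacing $(g_k,l,r)$ by $(-g_k,-r,-l)$ leaves the cone unchanged. We may therefore assume $|l|\le r$, so that $\phi_i=\phi(l)$. Set $K=\phi_i/p$.

### A. The contribution of saturated samples

**Lemma IV.1** *(Drive near the threshold).*

**a.** $K\ge c$, and $K\to\infty$ uniformly as $p\to0$.

**b.** $\Pr(l-\Delta\le\xi\le l)\ge cK\Delta p$ for $\Delta\in[0,1]$.

**c.** Given $l<\xi<r$, the variable $\xi-l$ has a log-concave density that equals $K$ at $0$ and is at most $CK$.

*Proof.* If $l<0$, then $(l,r)\supset(l,-l)$, so Assumption 2 gives $l\ge-C$. If $l>0$, then $p\le\phi(l)/l$, so $K\ge l$. Using this bound for large $l$, and $K=\phi(l)/p$ for bounded $l$, proves **a**. Since $l\ge-C$, we have $\phi(l-v)\ge c\phi(l)$ for $v\in[0,1]$ and $\phi(l+v)\le C\phi(l)$ for $v\ge0$. These give **b** and **c**. ∎

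The next lemma is a consequence of [12], [13], and is derived in the Appendix.

**Lemma IV.2** *(Gaussian comparison).* Let the matrix $G$ and the vectors $\gamma,g$ have independent standard normal entries. Let all sets below be nonempty.

**a.** For a compact set $\mathcal E$ of unit vectors and a polyhedron $\mathcal V$,
$$\Pr(G\mathcal E\cap\mathcal V\neq\emptyset)\le2\Pr\Big({\rm dist}(\gamma,\mathcal V)\le\big(\max_{e\in\mathcal E}g^\top e\big)_+\Big).$$

**b.** For compact convex sets $\mathcal S$ and $\mathcal V$,
$$\Pr(G\mathcal S\cap\mathcal V=\emptyset)\le2\Pr\big({\rm dist}(\|z\|\gamma,\mathcal V)>g^\top z\text{ for all }z\in\mathcal S\big).$$

We now show that, against a candidate row at angle about $\Delta$ from $h$, the saturated samples increase the effective number of equations by a factor $1+cK\Delta$.

**Lemma IV.3** *(Effective number of equations).* There is $c_1>0$ with the following property. Let $N/3\le pT\le N+1$, $\Delta\in[0,1]$ and $\delta\in(0,\frac14]$. Let $\mathcal E$ be a compact set of unit vectors orthogonal to $h$, and set
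$$R=pT\big(1+\min\{c_1K\Delta,3\}\big)-\delta N.$$
The probability that $\mathcal C$ contains some $\kappa h+e$ with $e\in\mathcal E$, $\kappa\in\mathbb R$ and $\kappa\Delta\le1$ is at most
$$2\Pr\big(\max_{e\in\mathcal E}g^\top e\ge\sqrt R\big)+C\exp(-c\delta^2n).$$

*Proof.* Let $\zeta_k=\xi_k-l$, let $A$ be the active set, and let $J=\{k:-\Delta\le\zeta_k\le0\}$. Suppose $\kappa h+e$ satisfies (3). Put $a_1=\rho-\kappa$ and $a_2=a_1l-a$. Then $g_k^\top e=a_1\zeta_k+a_2$ on $A$, and $g_k^\top e\le a_2-\kappa\zeta_k\le a_2+1$ on $J$. Hence $(g_k^\top e)_{k\in A\cup J}$ lies in the polyhedron
$$\mathcal V=\{v:\ v_A=a_1\zeta_A+a_2\mathbf1,\ \ v_J\le(a_2+1)\mathbf1\ \text{ for some }a_1,a_2\}.$$
The components of the $g_k$ orthogonal to $h$ are independent of the $\xi_k$. We may therefore apply Lemma IV.2a conditionally on the $\xi_k$. It remains to show that ${\rm dist}^2(\gamma,\mathcal V)\ge R$ outside an event of probability $C\exp(-c\delta^2n)$.

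We first bound $Q={\rm dist}(\mathbf1,\mathbb R\zeta_A)$. By Lemma IV.1c, there is a constant $v_0>0$ such that an active sample has $\zeta_k\ge3v_0/K$ with probability at least $1/2$. A log-concave density has a nondecreasing hazard rate, so an active sample has $\zeta_k\le v_0/K$ with probability at least $1-\exp(-v_0)$. Outside an event of probability $C\exp(-cn)$, both groups contain at least $cN$ samples. For any real $t$, we have $|1-t\zeta_k|\ge1/2$ throughout one of the groups. Thus $a_0Q\ge3\sqrt N$ for a constant $a_0>0$.

Let $P$ be the orthogonal projection onto the span of $\mathbf1$ and $\zeta_A$. Minimizing over $a_1$ gives
$${\rm dist}^2(\gamma,\mathcal V)=\|\gamma_A\|^2-\|P\gamma_A\|^2+\min_{a_2}\Big\{(\gamma_0-a_2Q)^2+\sum_{k\in J}(\gamma_k-a_2-1)_+^2\Big\},$$
where $|\gamma_0|\le\|P\gamma_A\|$.

For a sum $Y$ of independent nonnegative variables $Y_k$, we use the standard bound
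$$\Pr(Y\le\mathbb EY-v)\le\exp\Big(-v^2\big/\,2\textstyle\sum_k\mathbb EY_k^2\Big).\tag{4}$$
It gives $\|\gamma_A\|^2\ge pT-\delta N/4$ with the required probability. Also $\|P\gamma_A\|^2\le\delta N/4$ with that probability, since this variable is $\chi^2_2$.

If $a_2\ge a_0$, the expression in braces is then at least $4N\ge3pT$. Otherwise it is at least $Y=\sum_{k\in J}(\gamma_k-a_0-1)_+^2$. Lemma IV.1b gives $\mathbb EY\ge c_1K\Delta pT$ for a constant $c_1$, and $\sum_k\mathbb EY_k^2\le C\,\mathbb EY$. Apply (4) with $v=\delta N/2$ if $\mathbb EY\le8N$, and with $v=\mathbb EY/2$ otherwise. This yields $Y\ge\min\{\mathbb EY-\delta N/2,\,4N\}$ with the required probability. Adding the estimates proves the claim. ∎

### B. Directions with nearly correct signs

For $\delta\in(0,\frac14]$, put $f=\delta^{4/3}$. Let $\mathcal D_\delta$ be the closed cone of all $z\perp h$ such that, for some set $F$ of at most $fN$ coordinates,
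$$\sum_{j\in Z\setminus F}(\sigma_j^\star z_j)_-\le\sum_{j\in F}|z_j|+f\sqrt N\,\|z\|.\tag{5}$$

**Lemma IV.4** *(Width of $\mathcal D_\delta$).* Let $\delta\ge n^{-2/5}$. With probability at least $1-Cn\exp(-c\delta^2n)$, every unit vector $e\in\mathcal D_\delta$ satisfies
$$g^\top e\le\sqrt{(D+C\delta N)(1-\|e\|_\infty^2)}+C\delta\sqrt N .$$

*Proof.* Let $\lambda=\sqrt{2\ln(1/f)}$. Then $(1+\lambda^2)f\le C\delta$ and $\lambda\le C\delta\sqrt N$. Given $e$ and its set $F$, define
$$v_j=\begin{cases}-\sigma_j^\star\min\{(\sigma_j^\star g_j)_-,\lambda\},&j\in Z\setminus F,\\ -\lambda\,{\rm sign}(e_j),&j\in F,\\ 0,&\text{otherwise.}\end{cases}$$
By (5), $v^\top e\le\lambda f\sqrt N\le C\delta\sqrt N$. The vector $\tilde g=g-v$ satisfies $|\tilde g_j|\le|g_j|+\lambda$ for all $j$, and
$$\|\tilde g\|^2\le\sum_{j\notin Z}g_j^2+\sum_{j\in Z}(\sigma_j^\star g_j)_+^2+2\sum_j(|g_j|-\lambda)_+^2+8\lambda^2fN .$$
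The right side does not depend on $e$ or $F$. Since $\mathbb E(|g_j|-\lambda)_+^2\le\exp(-\lambda^2/2)=f$, its mean is at most $D+C\delta N$. Bernstein's inequality and the Gaussian tail bound show that, with the stated probability, $\|\tilde g\|^2\le D+C\delta N$ and $\|\tilde g\|_\infty\le C\delta\sqrt N$ for all $e$ and $F$. Separating the largest coordinate of $e$ gives
$$\tilde g^\top e\le\|\tilde g\|_\infty+\|\tilde g\|\sqrt{1-\|e\|_\infty^2}.$$
Adding $v^\top e$ completes the proof. ∎

Write $w^\perp=w-(h^\top w)h$. If $h^\top w>0$, let $z(w)=w^\perp/h^\top w$, and call $\|z(w)\|$ the *error* of $w$. It is the tangent of the angle between $w$ and $h$. When $h^\top w\le0$, the error is infinite.

**Proposition IV.5** *(Localization of a row).* There is $C_1\ge4$ such that the following hold. In each case the event also guarantees that no fitting row is zero.

**a.** *[Local]* Let $n^{-2/5}\le\delta\le1/C_1$. With probability at least $1-Cn\exp(-c\delta^2n)$, for all $T\ge(1-\delta)\theta$, every nonzero $w\in\mathcal C$ with $w^\perp\in\mathcal D_\delta$ satisfies $h^\top w>0$ and
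$$\|z(w)\|\le C_1\delta,\qquad\|z(w)\|_\infty\le(C_1\delta)^{3/2}.$$

**b.** *[Global]* Fix $\tau\in(0,1]$. With probability at least $1-C\exp(-cn)$, where the constants may depend on $\tau$, every nonzero $w\in\mathcal C$ has error at most $\tau$ whenever
$$T\ge\max\Big\{\frac N{3p},\ \frac N{p+\frac23c_1\tau\phi_i}\Big\}.$$

*Proof.* It suffices to consider the smallest allowed $T$, for which $N/3\le pT\le N+1$. With probability at least $1-C\exp(-cn)$, two active samples have distinct outputs. Then no fitting row is zero, and (3) shows that a multiple $\kappa h\in\mathcal C$ has $\kappa=\rho\ge0$. Every other vector of $\mathcal C$ is a positive multiple of some $\kappa h+e$, with $e\perp h$ a unit vector.

**a.** Apply Lemma IV.3 to the unit vectors of $\mathcal D_\delta$, with $\Delta=C_1\delta$. Since $K\ge c$ and $D\ge N/2$, we have $R\ge D+(cC_1-2)\delta N$. By Lemma IV.4, $(g^\top e)_+^2\le D+C\delta N$. For large $C_1$ this is less than $R$, so $\kappa>1/(C_1\delta)$. This is the first bound.

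Next apply Lemma IV.3 with $\Delta=0$ to those $e\in\mathcal D_\delta$ with $\|e\|_\infty^2\ge C_1\delta$. Now $R\ge D-2\delta N$, while Lemma IV.4 gives $(g^\top e)_+^2\le D-(C_1/2-C)\delta N$. For large $C_1$, all these directions are excluded. The second bound follows from $z(w)=e/\kappa$.

**b.** Let $v=\min\{c_1K\tau,3\}$. By Lemma IV.1a, $v\ge v_1$ for a constant $v_1>0$. The hypothesis reads $pT\ge N/(1+2v/3)$. Apply Lemma IV.3 to all unit vectors orthogonal to $h$, with $\Delta=\tau$ and $\delta=v_1/18$. Then
$$R\ge N(1+v/9)-\delta N\ge N(1+v_1/18).$$
Since $\Pr(\|g\|^2\ge R)\le\exp(-cn)$, we obtain $\kappa>1/\tau$. ∎

## V. Identification of the Cell Types

### A. Algorithm and sample bounds

For a row of node $i$, let $L_\sigma(w)=\sum_{j\le n,\,j\ne i}(\sigma_jw_j)_-$ measure its violation of Dale's law under $\sigma$. The algorithm alternates between voting on the columns and minimizing this violation on the rows. We set $\omega_{ii}=0$ and break ties arbitrarily.

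> **Algorithm 1: Sign Voting with Linear Programs**
>
> 1. For each $i$, find a fitting row without sign constraints. Let $\omega_i$ be this row scaled to unit norm.
> 2. For $t=0,\dots,t^*$, where $t^*=\lceil5\ln\ln n\rceil$:
>    - Set $\sigma_j={\rm sign}\sum_i\omega_{ij}|\omega_{ij}|$ for each $j\le n$.
>    - For each $i$, minimize $L_\sigma(w)$ over $\{w\in\mathcal C_i:\omega_i^\top w=1\}$. Replace $\omega_i$ by the minimizer scaled to unit norm.
> 3. Let $\hat\sigma_j$ be the sign of the entry of largest magnitude among $\omega_{1j},\dots,\omega_{nj}$.
> 4. Output $\hat\sigma$ and a fitting network with type vector $\hat\sigma$.

The algorithm solves $n(t^*+3)$ linear programs, each with $O(n)$ variables and $O(n+T)$ constraints.

**Theorem V.1** *(Identification without cell types).* Suppose Assumptions 1 and 2 hold. There are constants $c_2,c_3,c_4>0$ such that, with
$$\epsilon=c_3\beta^{2/3},\qquad\bar T=\max\Big\{(1-\epsilon)\theta^*,\ \max_i\frac N{p_i+c_2\phi_i}\Big\},$$
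the following hold with probability at least $1-C\exp(-cn^{1/3})$.

**a.** *[Isolation]* For $T\ge(1-\epsilon)\theta^*$, every type vector of a fitting network either equals $\sigma^\star$ or differs from it in more than $c_4n$ entries.

**b.** *[Cell types]* $T_{\rm ty}\le\lceil\bar T\rceil$.

**c.** *[Computation]* For $T\ge\bar T$, Algorithm 1 returns $\hat\sigma=\sigma^\star$. If also $T\ge T_{\rm kn}$, it returns the true network.

**d.** *[No extra samples]* Suppose that
$$c_2\,\phi_i/p_i\ge2q_i/N\quad\text{for all }i.\tag{6}$$
Then $\bar T=(1-\epsilon)\theta^*<T_{\rm kn}$, and
$$T_{\rm un}=T_{\rm kn}.$$
There is a constant $p_0>0$ such that (6) holds whenever all $p_i\le p_0$.

*Proof.* Put $\tau(\delta)=\delta^{2/3}/\sqrt{8M}$. Choose $\delta_0\le1/C_1$ so small that $C_1\delta\le\tau(\delta^{5/4})$ for all $\delta\le\delta_0$. Set $c_2=\min\{\frac23c_1\tau(\delta_0),\,1/(2M)\}$ and $c_4=\delta_0^{4/3}/2$. Using Lemma IV.1a, choose $c_3\le\delta_0$ such that
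$$(C_1c_3)^{3/2}\le\frac14,\qquad c_3\le\frac{c_2K_i}{2(1+c_2K_i)}\quad\text{for all }i,\tag{7}$$
where $K_i=\phi_i/p_i$. Define
$$\delta_t=\max\{\epsilon,\ \delta_0^{(5/4)^t}\},\qquad\tau_t=\tau(\delta_t).$$
Then $C_1\delta_t\le\tau_{t+1}$. Since $\epsilon\ge cn^{-1/3}$, we also have $\delta_{t^*}=\epsilon$.

We work on the event where the following hold:

- Proposition IV.5a, for all nodes and all levels $\delta_0,\dots,\delta_{t^*}$;
- Proposition IV.5b, for all nodes, with $\tau=\tau_0$;
- $T_{\rm kn}\ge(1-\epsilon/2)\theta^*$.

This event has the stated probability, because $\epsilon^2n\ge cn^{1/3}$. Proposition IV.5b applies for $T\ge\bar T$, since $(1-\epsilon)\theta_i\ge N/(3p_i)$. We need two deterministic facts about unit vectors $\omega_1,\dots,\omega_n$.

*Approximate voting.* Suppose that all errors are at most $\tau_t$, and that $\sigma_j\sum_i\omega_{ij}|\omega_{ij}|\ge0$ for all $j\le n$. We claim that $F=\{j:\sigma_j\ne\sigma_j^\star\}$ satisfies
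$$|F|\le\delta_t^{4/3}N.\tag{8}$$
For $j\in F$, split the column $\omega_{\cdot j}$ into its correctly signed part $\omega'$ and its wrongly signed part $\omega''$. Then $\|\omega'\|\le\|\omega''\|$. Both $\|h_{\cdot j}-\omega'\|$ and $\|\omega''\|$ are at most $\|h_{\cdot j}-\omega_{\cdot j}\|$. Hence
$$M^{-1/2}\le\|h_{\cdot j}\|\le2\|h_{\cdot j}-\omega_{\cdot j}\|.$$
Squaring, summing over $F$, and using $\|\omega_i-h_i\|\le\tau_t$ gives $|F|\le4Mn\tau_t^2$. This implies (8), since $n\le2N$.

*Exact voting.* Suppose that all errors are at most $1$ and that $\|z(\omega_i)\|_\infty\le\beta/4$ for all $i$. Recall that $\omega_i=(h_i+z(\omega_i))/\sqrt{1+\|z(\omega_i)\|^2}$. Each column $j\le n$ therefore has a correctly signed entry of magnitude at least $3\beta/(4\sqrt2)>\beta/4$. Every wrongly signed entry has magnitude at most $\beta/4$. So the largest entry of the column has sign $\sigma_j^\star$. By (7), the conclusion of Proposition IV.5a at level $\epsilon$ implies these hypotheses.

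**a.** Take a fitting network with type vector $\sigma$ and normalized rows $\omega_i$. Suppose that (8) holds at some level $t\le t^*$. On $Z_i\setminus F$, the entries of $\omega_i^\perp$ equal those of $\omega_i$ and have the correct signs. The left side of (5) thus vanishes, and $\omega_i^\perp\in\mathcal D_{\delta_t}$. By Proposition IV.5a, all errors are at most $\tau_{t+1}$. Approximate voting gives (8) at level $t+1$.

If $|F|\le c_4n$, then (8) holds at level $0$, and hence at level $t^*$. Exact voting now shows that each column contains a nonzero entry of sign $\sigma_j^\star$. Therefore $\sigma=\sigma^\star$.

**b.** For $T\ge\bar T$, every fitting row has error at most $\tau_0$. Approximate voting gives (8) at level $0$ for the type vector of any fitting network. The induction in **a** then applies.

**c.** We show that all errors are at most $\tau_t$ at the start of round $t$. For $t=0$, this is Proposition IV.5b. Suppose it holds at round $t$. Then the vote $\sigma$ satisfies (8).

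Fix a node. The vector $h/\omega^\top h$ is feasible for its linear program, so a minimizer $w$ exists. By Proposition IV.5b, $w$ is a positive multiple of $h+z$, where $z=z(w)$. Optimality and homogeneity give
$$L_\sigma(h+z)\le L_\sigma(h)\,\frac{\omega^\top(h+z)}{\omega^\top h}\le L_\sigma(h)\,(1+\tau_t\|z\|).$$
Since $L_\sigma(h)\le\sqrt{|F|}$, a comparison of coordinates yields
$$\sum_{j\in Z\setminus F}(\sigma_j^\star z_j)_--\sum_{j\in F}|z_j|\le L_\sigma(h+z)-L_\sigma(h)\le\tau_t\sqrt{|F|}\,\|z\|\le\delta_t^{4/3}\sqrt N\,\|z\|.$$
Thus $z\in\mathcal D_{\delta_t}$, and Proposition IV.5a gives $\|z\|\le\tau_{t+1}$. After round $t^*$, exact voting shows that Step 3 returns $\sigma^\star$. The last assertion follows from the definition of $T_{\rm kn}$.

**d.** By (7) and (6),
$$(1-\epsilon)(1+c_2K_i)\ge1+c_2K_i/2\ge1+q_i/N\ge N/D_i.$$
Hence $N/(p_i+c_2\phi_i)\le(1-\epsilon)\theta_i$ for all $i$, so $\bar T=(1-\epsilon)\theta^*<T_{\rm kn}$. Part **b** and (2) give $T_{\rm un}=T_{\rm kn}$. The existence of $p_0$ follows from $q_i\le N$ and Lemma IV.1a. ∎

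Part **a** does not require (6). It implies that a waveform classification with up to $c_4n/2$ arbitrary errors is as informative as a perfect one. Among networks whose types lie within that distance of the classification, the true network becomes the only fit exactly at $T_{\rm kn}$.

**Remark V.2** *(Unknown $\alpha$ and $s$).* The data determine $\alpha$ almost surely once $T\ge N+4$, which holds for $T\ge\bar T$. Indeed, suppose a model with $\alpha'\ne\alpha$ and any ceiling reproduces the data, with thresholded outputs $y'$. Then $x_1(k)=(y_1'(k)-y_1(k))/(\alpha-\alpha')$. This places $(x_1(k))_k$ in one of finitely many subspaces of dimension at most $N+3$, all determined by the $X_1(k)$. The event has probability zero, because $x_1(k)$ is independent of $X_1(k)$. If the ceiling is reached, then $s=\max_{i,k}y_i(k)$, and allowing a larger ceiling admits no additional fitting weights. □

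### B. Sharpness of the exponent

Proposition IV.5a explains the exponent $2/3$. When a fraction $\epsilon$ of the samples is missing, a row can move by $O(\epsilon)$, but each coordinate can move by only $O(\epsilon^{3/2})$. Reversing a type requires a move of size $\beta$. We now show that such moves exist, provided that few weights are nonzero but very small.

**Assumption 3.** For some $M'$, every node has $p_i\ge1/M'$ and
$$\big|\{j\le n:0<|h_{ij}|\le v/\sqrt N\}\big|\le M'vN\quad\text{for all }v\ge N^{-1/3}.$$

**Theorem V.3** *(Lower bound for the types).* Under Assumptions 1–3 there is a constant $C_2$ such that, with probability at least $1-C\exp(-cn^{1/3})$,
$$T_{\rm ty}>(1-C_2\beta^{2/3})\min_i\theta_i .$$

*Proof.* Put $t=\beta^{2/3}\ge cn^{-1/3}$. We may assume that $t$ is smaller than any given constant, since otherwise a large $C_2$ makes the claim vacuous. Let $T=\lfloor(1-C_2t)\min_i\theta_i\rfloor$, so that $T\le M'N$. Choose $j_0$ with $\max_i|h_{ij_0}|=\beta$, and let $\sigma$ be $\sigma^\star$ with entry $j_0$ reversed. We show that some fitting network has type vector $\sigma$. Rows with $h_{ij_0}=0$ need no change, so fix any other row.

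Let $d_k={\rm dist}(\xi_k,[l,r])$, and define
$$\mathcal V=\prod_k[-d_k,d_k],\qquad\mathcal S=\{z\perp h:\ \|z\|\le1,\ L_\sigma(h+z)=0\}.$$
Suppose $z\in\mathcal S$ and $(g_k^\top z)_k\in\mathcal V$. Replacing $h$ by $h+z$, with the scale and mean drive unchanged, then preserves all outputs. By Lemma IV.2b, applied conditionally on the $\xi_k$, it suffices to find $z\in\mathcal S$ with $g^\top z\ge{\rm dist}(\|z\|\gamma,\mathcal V)$.

Obtain $\hat g$ from $g$ by setting the following coordinates to zero:

- the coordinate $j_0$;
- each $j\in Z$ with $\sigma_jg_j<0$;
- each $j\le n$ with $0<|h_j|<2t|g_j|/\sqrt N$.

Then $g^\top\hat g=\|\hat g\|^2$. By Assumption 3,
$$\mathbb E\|\hat g\|^2\ge D-1-M'N\,\mathbb E\big[\xi^2(2t|\xi|+N^{-1/3})\big]\ge D-CtN.$$
Outside an event of probability $C\exp(-ct^2n)$, we therefore have
$$D-CtN\le\|\hat g\|^2\le2N,\qquad|g_{j_0}|+|h^\top g|\le t\sqrt N.$$

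Set $z'=t\hat g/\sqrt N-2h_{j_0}\iota_{j_0}$ and $z=z'-(h^\top z')h$. Since $h_{j_0}^2\le t^3$,
$$\|z\|^2\le\|z'\|^2\le t^2\big(\|\hat g\|^2/N+4t\big)\le4t^2 .$$
Hence $h+z=\rho h+z'$ with $\rho\in[\frac12,\frac32]$. Its entry $j_0$ is $(\rho-2)h_{j_0}$, and its other node entries respect $\sigma^\star$. So $z\in\mathcal S$. The same construction with $\hat g=0$ shows that $\mathcal S$ is always nonempty. Moreover,
$$\frac{g^\top z}{\|z'\|}\ge\frac{\|\hat g\|^2}{\sqrt{\|\hat g\|^2+4tN}}-t\sqrt N\ge\sqrt{D-CtN}.\tag{9}$$

On the other hand,
$$\frac{{\rm dist}^2(\|z\|\gamma,\mathcal V)}{\|z'\|^2}\le\sum_{k\le T}\Big(|\gamma_k|-\frac{d_k}{2t}\Big)_+^2 .$$
Each summand has mean at most $p+Ct$, because $\xi_k$ has a bounded density. By Bernstein's inequality, the sum is at most $pT+CtN$ outside an event of probability $C\exp(-ct^2n)$. Since $pT\le D-C_2tN/2$, a large $C_2$ makes this smaller than the square of the right side of (9). A union bound over the rows completes the proof. ∎

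## VI. Example

Let $m=0$. Suppose each node has $d$ incoming and $d$ outgoing connections, all of equal magnitude, and let the types be arbitrary. Choose $b$ so that all nodes have the same mean drive, and hence the same $p$. Then
$$\beta=d^{-1/2},\qquad\theta_i=\theta=\frac{n-1+d}{2p}.$$
For fixed $p\le1/2$, Assumptions 2 and 3 hold with $M=2$ and $M'=1/p$.

Now fix $p\le\min\{p_0,1/2\}$. With high probability, the numbers of samples that determine the network are as follows, up to factors $1+o(1)$.

| Prior knowledge | With thresholds | Thresholds removed |
|---|---|---|
| None | $n/p$ | $n$ |
| Dale's law and the types | $(n+d)/(2p)$ | $(n+d)/2$ |
| Dale's law only | $(n+d)/(2p)$ | $n$ |

With thresholds, the last two sample counts are exactly equal. For $d=o(n)$, they are half of what the rank condition of [1] requires. Theorems V.1 and V.3 also give
$$\theta-T_{\rm ty}=\Theta\big(n\,d^{-1/3}\big).$$
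Proposition III.1 gives $T_{\rm kn}=\theta+O(\sqrt{n\log n})$. When $d$ is proportional to $n$, the types are therefore determined $\Theta(n^{2/3})$ samples before the network.

## VII. Conclusions

We have shown that saturation lets firing rates replace a separate classification of cell types. Under condition (6), unknown types cost no extra sample and can be found by linear programming. For homogeneous networks, we have also found the order by which the types precede the weights.

Some saturation condition is necessary. If $\theta^*\le(1-c)N$, Propositions III.1 and III.2 show that unknown types cost a number of samples proportional to $n$. We have not located the boundary between the two regimes. Our constants are not optimized, and the value of $p_0$ given by the proof is very small. Theorem V.1a shows that any extra cost in the intermediate regime must come from type vectors far from the true one. Extensions to measurement noise and to correlated samples from a single trajectory remain open.

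## Appendix

*Proof of Lemma IV.2.* For compact sets $\mathcal S,\Lambda$ and a continuous function $\psi$, define
$$\Phi=\min_{z\in\mathcal S}\max_{\lambda\in\Lambda}\ \lambda^\top Gz+\psi(\lambda),\qquad\Psi=\min_{z\in\mathcal S}\max_{\lambda\in\Lambda}\ \|z\|\gamma^\top\lambda-\|\lambda\|g^\top z+\psi(\lambda).$$
By [13, Thm. II.1 and eq. (21)], $\Pr(\Phi<t)\le2\Pr(\Psi\le t)$ for every $t$. If the sets are convex and $\psi$ is concave, then also $\Pr(\Phi>t)\le2\Pr(\Psi\ge t)$. Letting $t\downarrow0$ gives $\Pr(\Phi\le0)\le2\Pr(\Psi\le0)$ and, in the convex case, $\Pr(\Phi>0)\le2\Pr(\Psi>0)$. We take $\psi(\lambda)=-\sup_{v\in\mathcal V}\lambda^\top v$.

For **a**, the claim is trivial if $\mathcal V$ is the whole space. Otherwise take $\mathcal S=\mathcal E$, and let $\Lambda$ be the set of unit vectors at which $\psi$ is finite. Since $\mathcal V$ is a polyhedron, $\Lambda$ is compact and $\psi$ is continuous on it. If $G\mathcal E$ meets $\mathcal V$, then $\Phi\le0$. If $\gamma\notin\mathcal V$, then $\Psi={\rm dist}(\gamma,\mathcal V)-\max_{e\in\mathcal E}g^\top e$. If $\gamma\in\mathcal V$, the event on the right side of **a** holds trivially.

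For **b**, let $\Lambda$ be the unit ball. Then $\Phi={\rm dist}(G\mathcal S,\mathcal V)$, and $\Psi\le0$ whenever some $z\in\mathcal S$ satisfies ${\rm dist}(\|z\|\gamma,\mathcal V)\le g^\top z$. ∎
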